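# INSTABILITY AND ENTROPY IN EXPONENTIAL PENALTY FUNCTION TECHNIQUES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an exponential penalty function computes when its exponent tends to infinity, its weight tends to a positive limit $\theta$, and the program need not be stable. We assume a compactness condition, a growth condition, and a base that is continuously differentiable with positive slope near the origin. For analytic or convex constraints, the maximizers cluster at feasible maximizers of $f-\theta\kappa$, where $f$ is the objective. The index $\kappa$ vanishes on the closure of the strictly feasible set. Elsewhere, for $C^1$ constraints, $\log\kappa$ is the entropy of an abnormal Fritz John multiplier. For $m$ continuous constraints, and all right-hand sides outside a set of $(m-1)$-dimensional measure zero, we find the critical weight above which the technique fails. Convex constraints never mislead the technique, whereas complementarity constraints can do so at every weight. Finally, we give a smooth base, flat at the origin, with which every sufficiently small fixed weight solves a given analytic program.

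## I. Introduction

Let $f$ and $g=(g_1,\dots,g_m)$ be continuous on $R^n$, and consider the programs

$$(P_b)\qquad \max f(x),\quad\text{subject to } g(x)\le b .$$

Evans and Gould [8] treat $(P_0)$ by unconstrained maximization of

$$P(x;\alpha,\beta,\delta)=f(x)-\beta\sum_{j=1}^m h(g_j(x)+\delta)^\alpha. \tag{1.1}$$

The *base* $h$ is continuous and strictly increasing, with $h(0)=1$. Their examples are $e^\xi$ and $1+\xi/K$. They give two procedures, matched to the two kinds of stability studied in [7]. One takes $\delta>0$ and approaches the solution from inside the feasible set. The other takes $\delta=0$, lets $\beta\to0$, and allows an approach from outside. The procedures are distinguished by the *weight* $\beta h(\delta)^\alpha$, which is the price of an active constraint. It is made large in the first and tends to zero in the second.

We ask what is computed in between, when $\alpha\to\infty$ and the weight tends to a limit $\theta\in(0,\infty)$. The simplest instance is fixed $\beta$ with $\delta=0$. Here Lemma 3.4 of [8] shows only that the maximizers approach the feasible set. Exponential penalties were also studied by Allran and Johnsen [1] and Murphy [10], and general convergence and duality theories appear in [3], [4] and [12]. The results known to us either rely on strictly feasible points or let the penalty on the feasible set vanish, so that the limiting problem is $(P_0)$.

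In this paper we show that the limiting problem is in general a different one, and we identify it. Section II introduces the index $\kappa$ and expresses it as an entropy. Section III shows that the technique maximizes $f-\theta\kappa$ for a class of constraints that includes all analytic and all convex ones. Section IV finds the critical weight at almost every jump of the perturbation function, with no smoothness assumption on $f$ or $g$. Section V treats complementarity constraints, and Section VI treats other bases. We use the usual scheme of epi-convergence [11, Chapter 7] and the entropy duality of geometric programming [6].

The following notation is used throughout:

a) $S_b=\{x: g(x)\le b\}$, and $I=\{x: g_j(x)<0 \text{ for all } j\}$;

b) $f_{sup}(b)=\sup\{f(x):x\in S_b\}$, with $\sup\emptyset=-\infty$;

c) $\mathbf 1=(1,\dots,1)$, and $f_{sup}(b\pm)=\lim_{r\downarrow0}f_{sup}(b\pm r\mathbf 1)$, so that $f_{sup}(0-)=\sup_I f$;

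d) $\Delta=\{p\in R^m:p\ge0,\ \sum p_j=1\}$, and $H(p)=-\sum p_j\log p_j$, with $0\log 0=0$;

e) $\Lambda(x)$ is the set of abnormal Fritz John multipliers at $x\in S_0$, that is, of $p\in\Delta$ with $\sum p_j\nabla g_j(x)=0$ and $p_jg_j(x)=0$ for all $j$.

## II. The Index of Instability

Consider the constraints $x\le0$ and $-tx\le 0$, where $t>0$. At the only feasible point, the sum $e^{\alpha x}+e^{-\alpha tx}$ equals 2. By moving a distance of order $1/\alpha$ one can reduce it to $(1+t)t^{-t/(1+t)}$, but no further, however large $\alpha$ may be. This number is $e^{H(p)}$ for the abnormal multiplier $p=(t,1)/(1+t)$. Thus an unstable point carries a residual charge, which we now define in general.

**Definition:** For $z\in R^m$ let $E(z)=\inf_{s>0}\sum_j e^{sz_j}$. The *index of instability* at $x\in S_0$ is

$$\kappa(x)=\liminf_{y\to x}E(g(y)),$$

where $y$ ranges over $R^n$ and may equal $x$.

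We have $E(z)=0$ if all $z_j<0$, and $1\le E(z)\le m$ otherwise. Hence $\kappa$ is lower semi-continuous, vanishes on $cl(I)$, and takes values in $[1,m]$ on the rest of $S_0$. By definition,

$$\liminf_k\sum_j e^{s_kg_j(y_k)}\ge\kappa(x)\quad\text{whenever } y_k\to x,\ s_k>0. \tag{2.1}$$

We also need Gibbs' inequality. For $p\in\Delta$ and $0\ne w\ge0$,

$$\log\sum_j w_j\ \ge\ H(p)+\sum_j p_j\log w_j, \tag{2.2}$$

with equality exactly when $w$ is proportional to $p$. Thus $\log\sum e^{z_j}=\max_{p\in\Delta}[H(p)+p\cdot z]$. For a nonempty convex cone $C\subseteq R^m$, the minimax theorem then gives

$$\inf_{z\in C}\sum_j e^{z_j}=\max\{e^{H(p)}:\ p\in\Delta,\ p\cdot z\ge0\text{ for all } z\in C\}, \tag{2.3}$$

where an empty maximum is $0$.

**LEMMA 2.1:** For each $x\in S_0$ there are sequences $y_k\to x$ and $s_k\to\infty$ and a vector $w$ such that

$$e^{s_kg_j(y_k)}\to w_j\quad(j=1,\dots,m),\qquad \sum_j w_j=\kappa(x). \tag{2.4}$$

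**PROOF:** Choose $y_k\to x$ and $s_k>0$ so that the sum in (2.1) tends to $\kappa(x)$. If $\{s_k\}$ is unbounded, pass to a subsequence. If it is bounded, each active constraint contributes 1 in the limit, so $\kappa(x)$ is at least the number of active constraints. The choice $y_k=x$, $s_k=k$ produces this number as its limit, and by (2.1) the limit equals $\kappa(x)$. Q.E.D.

**THEOREM 2.2:** Let $g$ be $C^1$ near $x\in S_0\setminus cl(I)$. Then $\kappa(x)=e^{H(p)}$ for some $p\in\Lambda(x)$. One may take $p=w/\kappa(x)$ for any $w$ arising as in (2.4).

**PROOF:** Let $\sigma>0$ and $d\in R^n$. Since $g$ is $C^1$,

$$s_kg_j(y_k+d/s_k)=s_kg_j(y_k)+\nabla g_j(x)\cdot d+o(1).$$

Applying (2.1) to the points $y_k+d/s_k$ and the numbers $\sigma s_k$, we obtain

$$\sum_{j:\,w_j>0}w_j^{\sigma}\,e^{\sigma\nabla g_j(x)\cdot d}\ \ge\ \kappa(x).$$

Equality holds at $(\sigma,d)=(1,0)$, so the derivatives vanish there:

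$$\sum_j w_j\log w_j=0,\qquad \sum_j w_j\nabla g_j(x)=0 .$$

The first equation says that $H(p)=\log\kappa(x)$. The second gives $p\in\Lambda(x)$, because $w_j=0$ for inactive constraints. Q.E.D.

First derivatives alone cannot tell which multiplier occurs.

**Example 1:** Take any vectors $a_j\in R^n$ and any $p\in\Delta$ with $\sum p_ja_j=0$. On $R^{n+1}$ define

$$g_j(x,t)=\begin{cases}a_j\cdot x+t^4\log(e^{H(p)}p_j),&p_j>0,\\ a_j\cdot x-t^2,&p_j=0.\end{cases}$$

The gradients at the origin do not depend on $p$. Since $p\cdot g\equiv0$, (2.2) gives $\kappa(0)\ge e^{H(p)}$. Taking $x=0$ and $t=s^{-1/4}$, with $s\to\infty$, shows that equality holds.

Lemma 2.1 produces only one sequence of exponents. Call $x\in S_0$ *steady* if, for every $\varepsilon>0$ and all sufficiently large $s$, there is a $y$ with

$$|y-x|<\varepsilon,\qquad \sum_j e^{sg_j(y)}<\kappa(x)+\varepsilon.$$

**LEMMA 2.3:** A point $x\in S_0$ is steady in each of the following cases:

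i) $x\in cl(I)$;

ii) $g$ is real analytic near $x$;

iii) $g$ is $C^1$ near $x$ and $\Lambda(x)$ is a single point;

iv) each $g_j$ is convex. In this case $\kappa$ is constant on $S_0$, with value $\max\{e^{H(p)}: p\in\Delta,\ p\cdot g\ge0\text{ on }R^n\}$.

**PROOF:** For i), take a fixed $y\in I$ near $x$.

For ii), let $\varepsilon$ be small and take $w$ as in (2.4). Choose $z\in R^m$ with $e^{z_j}>w_j$ for all $j$ and $\sum e^{z_j}<\kappa(x)+\varepsilon$. The set

$$\{(y,t):\ |y-x|\le\varepsilon/2,\ 0<t\le1,\ g(y)\le tz\}$$

is bounded and semianalytic, so it has finitely many connected components [9]. Its projection on the $t$-axis is therefore a finite union of points and intervals. The projection contains $1/s_k$ for large $k$, and hence contains an interval $(0,t_0)$. Now put $t=1/s$.

For iii), we may assume $x\notin cl(I)$. Let $\Lambda(x)=\{p\}$ and let $J$ index the active constraints. With $y=x+d/s$, the sum $\sum_j e^{sg_j(y)}$ tends to $\sum_{j\in J}e^{\nabla g_j(x)\cdot d}$. By (2.3), applied to a subspace of $R^J$, the infimum of this limit over $d$ is $e^{H(p)}$. By Theorem 2.2, this is $\kappa(x)$.

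For iv), take any $y$ and $0<\sigma\le s$. Convexity gives

$$s\,g\big(x+(\sigma/s)(y-x)\big)\le\sigma g(y).$$

Letting $s\to\infty$ shows that $\kappa(x)=\inf_yE(g(y))$ and that $x$ is steady. The formula is (2.3) for the convex cone $\{z: z\ge\sigma g(y)\text{ for some } y \text{ and } \sigma>0\}$. Q.E.D.

## III. Limits of Penalty Function Maximizers

Unless stated otherwise, the following assumptions are in force from now on.

**A-1.** The base $h$ is continuous and strictly increasing, $h(0)=1$, and $h(g_j(x))>0$ for all $x$ and $j$. Moreover, $h$ is $C^1$ near $0$ and $\rho=h'(0)>0$.

**A-2.** $S_0$ is nonempty, and $S_{\eta\mathbf 1}$ is compact for some $\eta>0$.

**A-3.** There are $M,a>0$ with $f(x)\le M\max_jh(g_j(x))^a$ on $R^n$.

**A-4.** $\alpha_k\to\infty$, $0\le\delta_k\to0$, and $\theta_k=\beta_kh(\delta_k)^{\alpha_k}\to\theta\in(0,\infty)$.

Both bases of [8] satisfy A-1, and the growth condition there implies A-3. Assumption A-2 is the hypothesis of the exterior procedure in [8], and it gives $f_{sup}(0+)=f_{sup}(0)$. Nothing is assumed about strictly feasible points.

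Put $s_k=\rho\alpha_k$, and write $P_k=P(\cdot\,;\alpha_k,\beta_k,\delta_k)=f-\theta_kW_k$, where

$$W_k=\sum_j w_{jk},\qquad w_{jk}(x)=\left[\frac{h(g_j(x)+\delta_k)}{h(\delta_k)}\right]^{\alpha_k}.$$

**LEMMA 3.1:**

i) For any points $y_k$ and any $z\in[-\infty,\infty]$, along any subsequence, $s_kg_j(y_k)\to z$ if and only if $w_{jk}(y_k)\to e^z$.

ii) For large $k$, $P_k$ has global maximizers. For any choice $x_k$ of these, $\{x_k\}$ and $\{W_k(x_k)\}$ are bounded, and the cluster points of $\{x_k\}$ lie in $S_0$.

**PROOF:** If $s_kg_j(y_k)\to z$ with $z$ finite, the mean value theorem for $\log h$ gives

$$\log w_{jk}(y_k)=\alpha_k\,g_j(y_k)\,(\rho+o(1))\to z.$$

Infinite $z$ follows by monotonicity of $h$. The converse follows by compactness of $[-\infty,\infty]$.

For ii), any fixed $x_0\in S_0$ satisfies $P_k(x_0)\ge f(x_0)-m\theta_k$. Let $x\notin S_{\eta\mathbf 1}$ and put $t=\max_jh(g_j(x))$, so that $t\ge h(\eta)>1$. Once $h(\delta_k)^2\le h(\eta)$, we have

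$$P_k(x)\le Mt^a-\theta_kt^{\alpha_k/2},$$

which tends to $-\infty$ uniformly in $t\ge h(\eta)$. So for large $k$ maximizers exist and lie in $S_{\eta\mathbf 1}$. As $f$ is bounded there, $W_k(x_k)$ is bounded. This forces $\limsup_k g_j(x_k)\le0$ for each $j$. Q.E.D.

From now on $x_k$ denotes a global maximizer of $P_k$. Define

$$\Phi(\theta)=\max_{x\in S_0}\,[f(x)-\theta\kappa(x)].$$

The maximum exists because $\kappa$ is lower semi-continuous.

**THEOREM 3.2:**

i) $\limsup_k P_k(x_k)\le\Phi(\theta)$, with equality if $\alpha_{k+1}/\alpha_k\to1$.

ii) Suppose every point of $S_0$ is steady. Then $P_k(x_k)\to\Phi(\theta)$. If $x_k\to\bar x$ along a subsequence, then $\bar x$ maximizes $f-\theta\kappa$ on $S_0$, and $W_k(x_k)\to\kappa(\bar x)$ along that subsequence. Every strict local maximizer of $f-\theta\kappa$ on $S_0$ is a limit of local maximizers of $P_k$.

**PROOF:** By (2.1) and Lemma 3.1 i),

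$$\liminf_k W_k(y_k)\ge\kappa(x)\quad\text{whenever } y_k\to x\in S_0, \tag{3.1}$$

and likewise along subsequences. With Lemma 3.1 ii), this gives the inequality in i).

Suppose $\alpha_{k+1}/\alpha_k\to1$, and let $x$ attain $\Phi(\theta)$. Let $y_l\to x$ and $\sigma_l\to\infty$ be sequences supplied by Lemma 2.1. We can choose $k(l)\to\infty$ with $s_{k(l)}/\sigma_l\to1$. Then $W_{k(l)}(y_l)\to\kappa(x)$ by Lemma 3.1 i), which gives equality.

Under the hypothesis of ii), each $x\in S_0$ admits points $y_k\to x$ with

$$W_k(y_k)\to\kappa(x). \tag{3.2}$$

Hence $P_k(x_k)\to\Phi(\theta)$. Along a subsequence with $x_k\to\bar x$,

$$\Phi(\theta)=f(\bar x)-\theta\lim W_k(x_k)\le f(\bar x)-\theta\kappa(\bar x)\le\Phi(\theta),$$

so both inequalities are equalities.

Finally, let $x'$ be the unique maximizer of $f-\theta\kappa$ on $S_0\cap D$, where $D$ is a closed ball centered at $x'$. Let $x_k'$ maximize $P_k$ on $D$. By (3.2), $\liminf P_k(x_k')\ge f(x')-\theta\kappa(x')$. Thus $W_k(x_k')$ is bounded and the cluster points of $\{x_k'\}$ are feasible. By (3.1), each of them equals $x'$. So $x_k'$ is eventually interior to $D$ and is a local maximizer. Q.E.D.

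**COROLLARY 3.3:** Suppose every point of $S_0$ is steady. The cluster points of $\{x_k\}$ solve $(P_0)$ for every continuous objective satisfying A-3 if and only if $\kappa$ is constant on $S_0$. In particular, this is so for convex constraints, with or without Slater's condition.

**PROOF:** Sufficiency follows from Theorem 3.2, and the last assertion from Lemma 2.3 iv). If $\kappa(x')<\kappa(x'')$, take $f=-\varepsilon|x-x''|^2$ with $\varepsilon>0$ small. The unique solution $x''$ then fails to maximize $f-\theta\kappa$. Q.E.D.

The stability condition $cl(I)=S_0$ of [7] is the special case $\kappa\equiv0$. The next consequence needs no steadiness.

**COROLLARY 3.4:** If $\theta>f_{sup}(0)-f_{sup}(0-)$, then $W_k(x_k)\to0$, the points $x_k$ eventually lie in $I$, and $f(x_k)\to f_{sup}(0-)$.

**PROOF:** Fixed points of $I$ show that $\liminf P_k(x_k)\ge f_{sup}(0-)$. By (3.1), a cluster point outside $cl(I)$ would give $\liminf P_k(x_k)\le f_{sup}(0)-\theta$, which is impossible. Hence $\limsup f(x_k)\le f_{sup}(0-)$, and both limits follow. Finally, $W_k(x)<1$ implies $x\in I$. Q.E.D.

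Thus, if $f_{sup}$ is continuous at $0$, any fixed $\beta$ with $\delta=0$ gives eventual feasibility and convergence to the optimal value; compare [1], [10].

Steadiness cannot be omitted from Theorem 3.2 ii), even for $C^\infty$ constraints.

**Example 2:** Let $n=1$, $f=0$ and $h(\xi)=e^\xi$. Put $g_1=e^{-1/x^2}$ and $g_2=-g_1(2+\sin\log g_1)$, both equal to $0$ at $x=0$. For $\alpha\ge1$, the substitution $\sigma=\alpha g_1$ gives

$$\max_x P(x;\alpha,1,0)=-\inf_{\sigma>0}\big[e^\sigma+e^{-\sigma(2+\sin\log(\sigma/\alpha))}\big].$$

This is periodic in $\log\alpha$. It equals $-\min_\sigma(e^\sigma+e^{-3\sigma})$ exactly when $\sin\log(\sigma_0/\alpha)=1$, where $\sigma_0=\frac14\log3$. It is therefore not constant, and has no limit.

For analytic data, the entropy relation also holds at the stationary points that a local algorithm may find.

**THEOREM 3.5:** Let $f$ and $g$ be real analytic, $h(\xi)=e^\xi$, $\delta_k=0$, and $\beta_k=\beta$. Let $y_k\to x$ be stationary points of $P_k$ with $w_{jk}(y_k)\to w_j<\infty$ for each $j$. Then either $w=0$, or $p=w/\sum w_j$ belongs to $\Lambda(x)$ and $\sum w_j=e^{H(p)}$.

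**PROOF:** The point $x$ is feasible, and $w_j=0$ for its inactive constraints. Dividing the stationarity equation by $\alpha_k\beta$ gives $\sum w_j\nabla g_j(x)=0$. It remains to show that $\sum w_j\log w_j=0$.

Suppose this sum is $2c>0$. Consider the pairs $(\alpha,y)$ such that $|y-x|\le1$, $y$ is stationary for $P(\cdot\,;\alpha,\beta,0)$, and

$$\sum_j e^{\alpha g_j(y)}\le1+\sum_j w_j,\qquad \sum_j\alpha g_j(y)e^{\alpha g_j(y)}>c .$$

This set contains $(\alpha_k,y_k)$ for large $k$. It is definable in the o-minimal structure $R_{an,exp}$. By definable choice and the monotonicity theorem [5], it contains the graph of a $C^1$ curve $y(\alpha)$ defined for all large $\alpha$. By stationarity,

$$\frac{d}{d\alpha}P(y(\alpha);\alpha,\beta,0)=-\beta\sum_j g_j(y(\alpha))e^{\alpha g_j(y(\alpha))}<-\frac{\beta c}{\alpha}.$$

So $P$ is unbounded along the curve, whereas the defining conditions bound it. A negative sum is excluded in the same way. Q.E.D.

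## IV. Jumps of $f_{sup}$ and the Critical Weight

We return to merely continuous data. Although Example 2 shows that a limit need not exist, such behavior is rare even among unstable right-hand sides in the sense made precise below.

Say that $f_{sup}$ has a *simple jump* at $b$, with *normal* $p\in\Delta$, if $f_{sup}(b-)<f_{sup}(b+)$ and

$$\lim_{s\to\infty}f_{sup}(b+z/s)=\begin{cases}f_{sup}(b+),&p\cdot z>0,\\ f_{sup}(b-),&p\cdot z<0.\end{cases} \tag{4.1}$$

The following lemma is a version, for monotone functions, of the Federer–Vol'pert theorem on jump sets [2]. It requires none of A-1 to A-4.

**LEMMA 4.1:** Outside a set of $(m-1)$-dimensional Hausdorff measure zero, every $b\in R^m$ is either a point of continuity of $f_{sup}$ or a simple jump.

**PROOF:** Consider the rational $t$ for which $A_t=\{b:f_{sup}(b)>t\}$ is neither empty nor all of $R^m$, and put

$$\tau_t(b)=\inf\{r: b+r\mathbf 1\in A_t\}.$$

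This function is finite and nonincreasing, and $\tau_t(b+r\mathbf 1)=\tau_t(b)-r$. Hence it is Lipschitz. Its zero set is the image of $\mathbf 1^\perp$ under the Lipschitz map $y\mapsto y+\tau_t(y)\mathbf 1$. By Rademacher's theorem on $\mathbf 1^\perp$, $\tau_t$ is differentiable at all of its zeros except those in a set of $(m-1)$-dimensional measure zero. Discard the union of these sets over $t$.

Let $b$ be a remaining point of discontinuity, so that $f_{sup}(b-)<f_{sup}(b+)$. For each rational $t$ strictly between these values, $\tau_t(b)=0$ and $-\nabla\tau_t(b)\in\Delta$. If $t<t'$, then $\tau_t\le\tau_{t'}$ with equality at $b$. So all these gradients equal one vector $-p$.

For large $s$ it follows that $b+z/s\in A_t$ if $p\cdot z>0$, and $b+z/s\notin A_t$ if $p\cdot z<0$. By monotonicity, all limit values of $f_{sup}(b+z/s)$ lie between $f_{sup}(b-)$ and $f_{sup}(b+)$. Letting $t$ approach these two values proves (4.1). Q.E.D.

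For $m=1$ the exceptional set is empty. For polynomial data it is semialgebraic, and so has dimension at most $m-2$.

Points of continuity are covered by Corollary 3.4, and simple jumps by the next theorem. Both apply to any $b$ for which the constraints $g-b$ satisfy our assumptions.

**THEOREM 4.2:** Suppose $f_{sup}$ has a simple jump at $0$ with normal $p$. Put

$$\theta^*=\big[f_{sup}(0)-f_{sup}(0-)\big]\,e^{-H(p)}\in(0,\infty].$$

Then

$$P_k(x_k)\to\max\{f_{sup}(0-),\ f_{sup}(0)-\theta e^{H(p)}\}. \tag{4.2}$$

i) If $\theta<\theta^*$, every cluster point of $\{x_k\}$ solves $(P_0)$, and $w_{jk}(x_k)\to e^{H(p)}p_j$ for each $j$.

ii) If $\theta>\theta^*$, the points $x_k$ eventually lie in $I$, and $f(x_k)\to f_{sup}(0-)$. Thus no cluster point solves $(P_0)$.

**PROOF:** Fixed points of $I$ give $\liminf P_k(x_k)\ge f_{sup}(0-)$. If $p\cdot z>0$, then (4.1) provides $y_k\in S_{z/s_k}$ with $f(y_k)\to f_{sup}(0)$. By Lemma 3.1 i), $\limsup W_k(y_k)\le\sum e^{z_j}$. By (2.3), the infimum of this sum over $\{z:p\cdot z>0\}$ is $e^{H(p)}$. So the right side of (4.2) is a lower bound for $\liminf P_k(x_k)$.

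Now take any subsequence along which $f(x_k)\to\bar f$ and $w_{jk}(x_k)\to w_j$ for all $j$. By Lemma 3.1, $\bar f\le f_{sup}(0)$ and $s_kg_j(x_k)\to\log w_j$. The limit of $P_k(x_k)$ is $\bar f-\theta\sum w_j$. There are two cases.

Suppose $\sum p_j\log w_j<0$. Choose $z\in R^m$ with $z_j>\log w_j$ for all $j$ and $p\cdot z<0$. Then $x_k\in S_{z/s_k}$ eventually, so $\bar f\le f_{sup}(0-)$ by (4.1). The limit is at most $f_{sup}(0-)$, with equality only if $w=0$ and $\bar f=f_{sup}(0-)$.

Suppose $\sum p_j\log w_j\ge0$. By (2.2), $\sum w_j\ge e^{H(p)}$, with equality only if $w=e^{H(p)}p$. The limit is at most $f_{sup}(0)-\theta e^{H(p)}$, with equality only if $w=e^{H(p)}p$ and $\bar f=f_{sup}(0)$.

This proves (4.2). If $\theta<\theta^*$, only the second case can attain the limit in (4.2). If $\theta>\theta^*$, only the first can. The conditions for equality give i) and ii). Q.E.D.

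Below the critical weight, the terms of the penalty therefore reveal the normal to the jump. Constraint $j$ is eventually violated if $p_j>e^{-H(p)}$, and such a $j$ exists unless $p$ is uniform on its support.

We also obtain the limiting error of the upper bound for $f_{sup}(0)$ in [8, Lemma 4.1]. That bound equals $P_k(x_k)+m\theta_k$. Its error tends to $m\theta$ at a point of continuity. At a simple jump with $\theta<\theta^*$, it tends to the smaller amount $\theta(m-e^{H(p)})$.

## V. Complementarity Constraints

An important class of programs has no strictly feasible points at all. Let the constraints be

$$-u_i\le0,\quad -v_i\le0\quad(i=1,\dots,r),\qquad \sum_{i=1}^r u_iv_i\le0, \tag{5.1}$$

together with finitely many further constraints $c_l\le0$. Assume that these functions and $f$ are $C^1$. Assume also the usual qualification: at each feasible point, the gradients of those $u_i$, $v_i$, $c_l$ that vanish are linearly independent. Put $t_i=u_i+v_i$ and $T=1+\sum t_i$.

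**THEOREM 5.1:**

i) Every feasible point is steady, and

$$\log\kappa=\log T-\frac1T\sum_{i=1}^r t_i\log t_i\quad\text{on } S_0 .$$

ii) Let $\bar x\in S_0$, $J_0=\{i:t_i(\bar x)=0\}$, and $F=\{x\in S_0: t_i(x)=0\text{ for } i\in J_0\}$. If $\bar x$ is a strict local maximizer of $f-\theta\kappa$ on $F$, then it is a limit of local maximizers of $P_k$. In particular, if $\bar x$ is isolated in $F$, this holds whatever the objective and the weight.

**PROOF:** At a feasible point, the gradient of the product constraint is $\sum(v_i\nabla u_i+u_i\nabla v_i)$. By linear independence, $\Lambda(x)$ has exactly one element. It assigns $1/T$ to the product constraint, $v_i/T$ to $-u_i$, $u_i/T$ to $-v_i$, and $0$ to each $c_l$. Since $I$ is empty and $u_iv_i=0$, part i) follows from Theorem 2.2 and Lemma 2.3 iii).

For ii), complete the $u_i$, $v_i$, $c_l$ that vanish at $\bar x$ to a local $C^1$ coordinate system. Given a feasible $x$ near $\bar x$, obtain $x'$ by setting the coordinates $u_i,v_i$ to zero for $i\in J_0$. Then $x'\in F$ and $|x-x'|=O(\tau)$, where $\tau=\sum_{i\in J_0}t_i(x)$.

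Apart from the terms $-T^{-1}t_i\log t_i$ with $i\in J_0$, the formula in i) is Lipschitz near $\bar x$. Hence, for some constants $c,C>0$,

$$\log\kappa(x)-\log\kappa(x')\ge c\,\tau\log(1/\tau)-C\tau .$$

Since $\kappa\ge1$ and $f$ is locally Lipschitz, $(f-\theta\kappa)(x)<(f-\theta\kappa)(x')$ whenever $\tau>0$ is small. So $\bar x$ is a strict local maximizer on all of $S_0$, and Theorem 3.2 applies. Q.E.D.

**Example 3:** With $h(\xi)=e^\xi$, consider

$$\max\ -(x-2)^2-(y+1)^2,\quad\text{subject to } -x\le0,\ \ -y\le0,\ \ xy\le0,\ \ x^2+y^2-9\le0 .$$

The unique solution is $(2,0)$. The derivative of $\log\kappa(t,0)$ is $-(\log t)/(1+t)^2$, which is nonzero at $t=2$, while that of $f(t,0)$ vanishes there. So for no $\theta>0$ do the global maximizers cluster at the solution.

On the other hand, for every $\theta>0$ there are local maximizers converging to the origin, where $\nabla f=(4,-2)$. These components have opposite signs, so the origin is not even C-stationary. Under the same qualification, limits of stationary points of Scholtes' regularization are always C-stationary [13].

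## VI. Relationship to Other Penalty Functions

The choice $\beta=1/\alpha$, $\delta=0$ in [8, Section V] gives an exterior penalty function of the classical kind. Its weight tends to zero, which is why the index does not appear there. The failure in Example 3 can also be removed by changing the base while keeping the weight fixed.

In this section we drop the differentiability requirement in A-1, and take $\delta_k=0$ and $\beta_k=\beta$. For $x\in S_0$ define the lower semi-continuous, integer-valued function

$$\nu(x)=\liminf_{y\to x}\#\{j:g_j(y)\ge0\}.$$

For every base, $W_k\ge\nu(x)$ in a neighborhood of $x$. We characterize the bases that attain this least possible charge.

**THEOREM 6.1:** Suppose that

$$\lim_{\xi\downarrow0}\frac{\log h(\xi)}{\log h(-\xi^N)}=0\quad\text{for every positive integer } N. \tag{6.1}$$

If $g$ is real analytic, the conclusions of Theorem 3.2 ii) hold with $\nu$ in place of $\kappa$. Moreover, there is a $\beta_0>0$, depending on the program, such that for $\beta<\beta_0$ all cluster points of $\{x_k\}$ solve $(P_0)$.

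Conversely, suppose $h$ is positive and $P_k(x_k)\to\max_{S_0}(f-\beta\nu)$ for every sequence $\alpha_k\to\infty$ and every polynomial program satisfying A-2 and A-3. Then (6.1) holds.

**PROOF:** Lemma 3.1 ii) did not use differentiability, and (3.1) holds for $\nu$. For the first assertion it therefore suffices to prove (3.2) for $\nu$.

There is a set $J$ of $m-\nu(x)$ indices such that $x$ lies in the closure of $\{y:g_j(y)<0,\ j\in J\}$. The curve selection lemma [9] gives an analytic arc $y(\xi)$ with $y(0)=x$ that lies in this set for small $\xi>0$. After rescaling $\xi$, there is an $N$ such that, for small $\xi>0$,

$$g_j(y(\xi))\le\xi\ \text{ for all } j,\qquad g_j(y(\xi))\le-\xi^N\ \text{ for } j\in J .$$

Put $\varphi(\xi)=\log h(\xi)$ and $\psi(\xi)=-\log h(-\xi^N)$. Choose $\xi_k\to0$ with $\alpha_k^2\varphi(\xi_k)\psi(\xi_k)=1$. By (6.1), $\alpha_k\varphi(\xi_k)\to0$ and $\alpha_k\psi(\xi_k)\to\infty$. Hence $\limsup W_k(y(\xi_k))\le\nu(x)$, which proves (3.2).

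Next, let $F_q=\max\{f(x):x\in S_0,\ \nu(x)\le q\}$, for those $q\in\{0,\dots,m\}$ for which this compact set is nonempty. Choose $\beta_0>0$ so that $m\beta_0$ is less than every positive difference $f_{sup}(0)-F_q$. If $\bar x$ maximizes $f-\beta\nu$ and $q=\nu(\bar x)$, then

$$f(\bar x)=F_q\ge f_{sup}(0)-m\beta.$$

For $\beta<\beta_0$ this forces $f(\bar x)=f_{sup}(0)$.

For the converse, take $n=1$, $f=0$, $g_1=x^2$ and $g_2=-x^{2N}$. Then $S_0=\{0\}$ and $\nu(0)=1$. Given $\xi_k\downarrow0$, put $\alpha_k=1/\varphi(\xi_k)$. Since $W_k(x_k)\to1$ and its first term is at least 1,

$$\alpha_k\varphi(x_k^2)\to0,\qquad \alpha_k\psi(x_k^2)\to\infty.$$

The first limit gives $x_k^2<\xi_k$ eventually. The second then gives $\psi(\xi_k)/\varphi(\xi_k)\to\infty$. Q.E.D.

Condition (6.1) is compatible with $h\in C^\infty$. For small $\xi>0$ one may take

$$\log h(\xi)=e^{-1/\xi},\qquad \log h(-\xi)=-e^{-(\log\xi)^2}.$$

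For analytic constraints of the form considered in Section V we have $\nu\equiv1$, since linear independence allows every constraint except the product to be satisfied strictly. With such a base, the global maximizers therefore cluster at solutions for every fixed $\beta$.
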